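\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\mathcal{P}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\HOSVD}{\operatorname{HOSVD}}
\newcommand{\Fn}[1]{\lVert#1\rVert_F}
\newcommand{\Sn}[1]{\lVert#1\rVert_{\mathrm{sp}}}
\allowdisplaybreaks

\title{Noise edges and the statistical-computational gap\\ in high rank tensor estimation}
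\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, an order-$m$ analytic latent variable tensor of side $d$ can be estimated with total squared error of order $d$, up to logarithms. Lee and Wang showed that the polynomial-time rate is $d^{m/2}$ under the hypergraphic planted clique conjecture, and left open whether this barrier extends to sub-Gaussian noise. We give a counterexample: for uniform noise on a known interval, a polynomial-time estimator attains the minimax rate $d$, up to logarithms, at every order. More generally, suppose the noise has a known Beta-type density with edge exponents $1\le\alpha\le\beta$. If $\beta\le2$, our estimator attains $\max\{d,d^{m-m/\alpha}\}$ up to logarithms, with no incoherence or singular value condition. We prove a matching lower bound for estimators of low coordinate degree. If $\beta>2$, the planted clique conjecture restores a polynomial gap at all large orders. Within this family, and in the sense of these two lower bounds, the gap is absent at every order exactly when $\alpha=1$ and $\beta\le 2$.
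\end{abstract}

\section{Introduction}

Noisy multiway arrays are a standard setting in which computation limits statistical accuracy. A low rank matrix is denoised at the optimal rate by one singular value decomposition. For tensors of order three or more in Gaussian noise, all known efficient methods lose a power of the dimension \citep{RM14,ZX18}.

\citet{LW23} carried this picture beyond low rank. Their signal is an analytic function of unobserved features attached to the indices of an order-$m$ tensor of side $d$. For Gaussian noise and squared Frobenius loss they obtained the minimax rate $d$ and the polynomial-time rate $d^{m/2}$. The lower bound in the second rate assumes the hypergraphic planted clique (HPC) conjecture. In their Section~7 they observe that the upper bounds carry over to i.i.d.\ sub-Gaussian noise, and they leave the extension of the computational lower bound as a challenge. We show that this extension fails, and we measure how far the rate $d^{m/2}$ can be improved.

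\subsection{Our contributions}

We consider a known noise density on a bounded interval. It behaves like $u^{\alpha-1}$ at distance $u$ from one endpoint and like $u^{\beta-1}$ near the other, where $1\le\alpha\le\beta$. Uniform noise has $\alpha=\beta=1$. The minimax rate is $d$, up to logarithms, for all these laws. Table~\ref{tab} lists the computational rates.

\begin{table}[h]
\centering
\caption{Worst-case total squared error, ignoring factors $d^{o(1)}$. Divide by $d^m$ for the mean square error. Bounds marked $^\dagger$ are from \citet{LW23}.}\label{tab}
\small
\begin{tabular}{l|lll}
Noise & Polynomial time & Lower bound & Scope of the lower bound\\\hline
Gaussian & $d^{m/2}\,{}^\dagger$ & $d^{m/2}\,{}^\dagger$ & polynomial time, under HPC\\
$\alpha\le\frac m{m-1}$, $\beta\le2$ (e.g.\ uniform) & $d$ & $d$ & all estimators\\
$\frac m{m-1}<\alpha\le\beta\le2$ & $d^{m-m/\alpha}$ & $d^{m-m/\alpha}$ & coordinate degree $d^{o(1)}$\\
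$\alpha\ge2$ & $d^{m/2}\,{}^\dagger$ & $d^{m/2}$ & coordinate degree $d^{o(1)}$\\
$\beta>2$ & $d^{m/2}\,{}^\dagger$ & $d^{m/2-m/\beta}$ & polynomial time, under HPC\\
half-normal & $d^{m/2}\,{}^\dagger$ & $d^{m/2}$ & polynomial time, under HPC
\end{tabular}
\end{table}

First, for $\beta\le2$ we construct a polynomial-time estimator with risk $\tilde O(d\vee d^{m-m/\alpha})$ (Theorem~\ref{thm:upper}). For uniform noise the risk is $\tilde O(d)$ at every order. This result uses no conjecture. It holds over the whole latent variable class, which contains signals concentrated on a small block or on one fiber.

Second, we prove that estimators of low coordinate degree cannot improve the exponent $m-m/\alpha$ for $\alpha\le2$ (Theorem~\ref{thm:lcdf}). In this sense, when $\beta\le2$, the gap opens at $\alpha=m/(m-1)$ and widens continuously to its Gaussian size at $\alpha=2$. For order-three tensors the semicircle law lies on the boundary.

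Third, we show that one sharp edge is not enough (Theorem~\ref{thm:hpc}). The half-normal density has a jump, as the uniform density does, yet under HPC it retains the full barrier $d^{m/2}$. Under the same conjecture, every $\beta>2$ produces a gap at large orders. So the condition $\beta\le2$ is the weakest bound on $\beta$ under which our upper bound can hold for all $\alpha$ and $m$.

\subsection{Related work}

\paragraph*{Non-Gaussian noise in spiked models}
An entrywise transformation improves spectral methods by a constant factor determined by the Fisher information \citep{PWBM18,MRY18}. \citet{K24} proved universality of low coordinate degree lower bounds for detection, including in spiked tensors. His channels have shifted laws that are absolutely continuous with respect to the null law, which excludes bounded additive noise. \citet{BBH19} proved universality by reduction for submatrix detection. Theorem~\ref{thm:hpc} is a direct use of their rejection kernel idea, applied to the HPC problem as in \citet{LZ22}.

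\paragraph*{Irregular densities}
An edge of exponent $\alpha<2$ permits estimation of a location parameter at rate $n^{-1/\alpha}$ \citep{IH81}, and similar gains occur in nonparametric regression \citep{JMR14}. Our term $d^{m-m/\alpha}$ corresponds to this entrywise accuracy with $n=d^{m/2}$. The new difficulty is that each entry must be examined at a resolution suited to its own unknown error.

\paragraph*{Spectral methods}
Deleting the diagonal of a Gram matrix is a known device in tensor completion \citep{MS18,CLCPC21}. Repeatedly fitting a residual on fresh samples is familiar from matrix completion \citep{KLLST23}. Our entrywise resolutions are similar in spirit to leverage-based sampling \citep{CBSW15}. We know of no earlier polynomial-time exponent below $m/2$ for the latent variable class under a fixed noise density.

\paragraph*{Low-degree estimation}
\citet{SW22} introduced low-degree lower bounds for estimation. Gaussian tensor PCA is treated by \citet{KMW24} and \citet{FS26}. Coordinate degree was proposed by \citet{H18}. Our proof follows the dual certificate strategy of \citet{SW25}. We build the certificate from artificial erasures and posterior means, so that it applies when shifted noise laws have different supports.

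\subsection{Notation and organization}

Tensors have order $m\ge2$ and entries indexed by $\omega=(i_1,\dots,i_m)\in[d]^m$. A \emph{slice} fixes one index, and a \emph{fiber} fixes all but one. We write $A_{k,i}$ for the slice $i_k=i$ of $A$, $A_S$ for the restriction to a set $S$ of entries, and $A_{(k)}$ for the mode-$k$ unfolding. A tensor has \emph{rank at most $r$} if all its unfoldings do. For orthogonal projectors $Q_1,\dots,Q_m$, put $A\times\bm Q=A\times_1Q_1\cdots\times_mQ_m$. Telescoping into orthogonal terms gives
\begin{equation}\label{eq:tele}
\Fn{A-A\times\bm Q}^2\le\sum_{k}\Fn{(I-Q_k)A_{(k)}}^2 .
\end{equation}
If $Q_k$ projects onto the top $r$ left singular vectors of $A_{(k)}$, we call the result $\HOSVD_r(A)$ \citep{DDV00}. By \eqref{eq:tele}, $\Fn{A-\HOSVD_r(A)}\le\sqrt m\Fn{A-X}$ for every $X$ of rank at most $r$.

The map $\clip$ truncates entries to $[-1,1]$, and $\off$ sets the diagonal of a matrix to zero. Constants $c,C>0$ depend only on $m$, the noise law and the model parameters $(\bm s,M)$ below, and $d$ is large in terms of these. The notation $\tilde O$ hides powers of $\log d$. Algorithms may be randomized. They use real arithmetic and eigendecompositions, and may sample the noise and evaluate its density and distribution function.

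Section~\ref{sec:model} sets up the model. Sections~\ref{sec:stat} and~\ref{sec:comp} give the statistical and computational rates. Proofs are in Section~\ref{sec:proofs}, limitations in Section~\ref{sec:disc}, and concentration lemmas in the Appendix.

\section{Latent variable tensors with bounded noise}\label{sec:model}

\subsection{Model formulation}

We observe $Y=\Theta+\mathcal E$, where the entries of $\mathcal E$ are independent copies of a variable $E$ with known density $p$ and distribution function $F$. The signal belongs to the class $\tP=\tP(d,\bm s,M)$ of \citet{LW23}. That is,
\[
\Theta_\omega=f(\bm a^{(1)}_{i_1},\dots,\bm a^{(m)}_{i_m}),\qquad \bm a^{(k)}_i\in[-1,1]^{s_k},\qquad \|\partial^{\bm j}f\|_\infty\le M^{|\bm j|}\bm j!\ \text{ for all multi-indices }\bm j,
\]
with $f$ and the latent vectors unknown. Taking the factorials mode by mode, as they do, only changes $M$ by a constant factor. The case $\bm j=0$ gives $\|\Theta\|_\infty\le1$. Set $\bar s=\max_ks_k$ and
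\[
\Risk(\hat\Theta)=\sup_{\Theta\in\tP}\E\Fn{\hat\Theta-\Theta}^2 .
\]

The noise has \emph{type $(\alpha,\beta)$}, with $1\le\alpha\le\beta<\infty$, if after a translation and possibly a reflection
\begin{equation}\label{eq:type}
p(x)=x^{\alpha-1}(\ell-x)^{\beta-1}p_\circ(x)\,\one\{0<x<\ell\},
\end{equation}
where $p_\circ$ is positive and Lipschitz on $[0,\ell]$. Since $p$ is known and $\tP=-\tP$, we may work with \eqref{eq:type} directly.

\begin{example}[Noise laws]
The uniform law on $[-\sqrt3,\sqrt3]$ is centered and sub-Gaussian, with variance one and type $(1,1)$. The semicircle law has type $(3/2,3/2)$. The law $\mathrm{Beta}(\alpha,\beta)$ has type $(\alpha,\beta)$.
\end{example}

\begin{example}[Blocks and fibers]\label{ex:block}
Taking $f=t\prod_kx_{k,1}$ shows that $t\,u_1\otimes\cdots\otimes u_m\in\tP$ whenever $\|u_k\|_\infty\le1$ and $0\le t\le(1\wedge M)^m$.
\end{example}

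\begin{example}[Sums of phases]\label{ex:phase}
For $a^{(k)}_i\in[-1,1]$ and $0\le t\le e^{-m\pi/M}$, the tensor $\Theta_\omega=t\cos(\pi\sum_ka^{(k)}_{i_k})$ lies in $\tP$, because $(\pi/M)^j/j!\le e^{\pi/M}$.
\end{example}

\subsection{Log-rank tensors have a product envelope}

The upper bounds use the model only through boundedness and the following property.

\begin{prop}[{\citealp[Proposition~1]{LW23}}]\label{prop:rank}
Every $\Theta\in\tP$ is within Frobenius distance $1$ of a tensor of rank at most $C\log^{\bar s}d$.
\end{prop}

A tensor of small rank may have very uneven entries. The next proposition says that, apart from a small remainder, the $md$ slice norms control all of them.

\begin{prop}[Product envelope]\label{prop:env}
Let $R$ be any tensor, let $\Delta$ have rank at most $2r$, and let $\delta>0$. There is a tensor $R'$ with
\[
\Fn{R-R'}^2\le m\big(2r\delta^2+\Fn{R-\Delta}^2\big),\qquad |R'_\omega|\le\Fn R\prod_{k=1}^m\frac{\Fn{R_{k,i_k}}}{\delta}\quad\text{for all }\omega.
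\]
\end{prop}

\section{Statistically optimal rate}\label{sec:stat}

The edges of the noise do not affect the minimax exponent.

\begin{prop}[Statistical rate]\label{prop:stat}
For every sub-Gaussian density $p$,
\[
cd\le\inf_{\hat\Theta}\Risk(\hat\Theta)\le Cd\log^{\bar s+1}d .
\]
\end{prop}

The upper bound is the least-squares argument of \citet{LW23}. The lower bound cannot use Kullback--Leibler divergences, which are infinite for bounded noise. It comes instead from a single fiber, whose $d$ free entries are each observed once.

\section{Computational rates via edge-based spectral estimation}\label{sec:comp}

We give two obstructions, one for each edge, and then an algorithm.

\subsection{Lower bound from the softer edge under the HPC conjecture}

In the HPC problem we see an $m$-uniform hypergraph on $n$ vertices. Under the null hypothesis, hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly random set of $\tau$ vertices are then added.

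\begin{conj}[\citealp{LZ22}]\label{conj}
If $\tau\le n^{1/2-\delta}$ for a fixed $\delta>0$, then for every polynomial-time test the sum of the two error probabilities has limit inferior at least $1/2$.
\end{conj}

\begin{thm}[Lower bound by reduction]\label{thm:hpc}
Assume Conjecture~\ref{conj}. Let $p$ be any density such that, for some $\beta>0$,
\begin{equation}\label{eq:Gamma}
\Gamma(t):=\int\big(p(y-t)-2p(y)\big)_+\,dy=O(t^\beta)\qquad\text{as }t\downarrow0 .
\end{equation}
Then $\Risk(\hat\Theta)/d^{m/2-m/\beta-\epsilon}\to\infty$ for every polynomial-time estimator and every $\epsilon>0$. Noise of type $(\alpha,\beta)$ satisfies \eqref{eq:Gamma}. Half-normal noise satisfies it for every $\beta$.
\end{thm}

\subsection{Lower bound from the sharper edge for low coordinate degree}

An estimator has \emph{coordinate degree at most $D$} if each of its entries is a sum of bounded measurable functions, each depending on at most $D$ entries of $Y$. As $Y$ is bounded, this includes all degree-$D$ polynomials in $Y$ and in bounded entrywise transformations of $Y$.

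\begin{thm}[Low coordinate degree lower bound]\label{thm:lcdf}
Let the noise have type $(\alpha,\beta)$, and put $\alpha'=\alpha\wedge2$. For $1\le D\le d$, every estimator of coordinate degree at most $D$ satisfies
\[
\Risk(\hat\Theta)\ge\frac{c\,d^{m-m/\alpha'}}{(D^{m+2}\log d)^{2/\alpha'}} .
\]
The bound already holds on average over the tensors of Example~\ref{ex:phase}, with independent uniform latent variables and a suitable $t$.
\end{thm}

\subsection{Computational upper bound via an edge-based spectral algorithm}

Let $\beta\le2$. After we subtract a current estimate with entries in $[-1,1]$, each observation has the form $\theta+E$ with $|\theta|\le2$. We apply two functions to it:
\begin{align*}
\varphi(y)&=C_0\big(|y|^{2-\alpha}\one\{y<0\}+(y-\ell)^{2-\beta}\one\{y>\ell\}\big),\\
g_h(y)&=\begin{cases}\big(F(h)-\one\{|y|\le h\}\big)/p(h),&0<h\le h_0:=1\wedge(\ell/3),\\ y-\E E,&h>h_0.\end{cases}
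\end{align*}
The first measures $\theta^2$ from observations outside the noise support. The second measures $\theta$ at resolution $h$.

\begin{lem}[Edge statistics]\label{lem:edge}
Let $\beta\le2$. For a suitable constant $C_0$, the following hold for all $|\theta|\le2$ and $h>0$, with $y=\theta+E$ and $\bar h=h\wedge1$:
\begin{enumerate}
\item[(i)] $0\le\varphi(y)\le C$ and $\theta^2\le\E\varphi(y)\le C\theta^2$;
\item[(ii)] $|\E g_h(y)-\theta|\le C\min\{|\theta|,\theta^2/h\}$;
\item[(iii)] $|g_h(y)|\le C\bar h^{1-\alpha}$ and $\E g_h(y)^2\le C\bar h^{2-\alpha}(1+|\theta|/h)$.
\end{enumerate}
\end{lem}

A small $h$ lowers the variance, but the bias is small only if $h\gg|\theta|$. We therefore estimate the slice norms of the residual with $\varphi$, and choose $h$ entry by entry from the product envelope. A spectral step then halves the error, which allows finer resolutions in the next round.

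Given a rank $r$, define
\[
\gamma=\max\{1,\,m-m/\alpha\},\qquad L=r\log d,\qquad \zeta=(\log d)^{-3},\qquad \rho_*=L^{(m+3)^2}d^{\gamma/2}.
\]
A \emph{new batch} contains each entry outside the earlier batches independently with probability $\zeta$. For a tensor $T$ write $T(S)=\sum_{\omega\in S}T_\omega$. Let $S_k(\omega)$ be the mode-$k$ fiber through $\omega$.

\begin{algorithm}[h]
\caption{Edge-based spectral algorithm}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the data $Y$, the density $p$ and a rank $r$.
\State Set $\hat\Theta=0$ and $\rho=d^{m/2}$.
\While{$\rho\ge\rho_*$}
\State Put $K=\clip(\hat\Theta)-\hat\Theta$ and $y=Y-\clip(\hat\Theta)$. Draw new batches $\Omega_1,\Omega_2,\Omega_3$.
\State Put $T_\omega=2K_\omega^2+4\zeta^{-1}\one\{\omega\in\Omega_1\}\varphi(y_\omega)$ and $w_{k,i}=\rho^{-2}T(\{\omega:i_k=i\})+1/d$.
\State Define $H_\omega>0$ by $H_\omega^2=L^{2m+2}\rho^2\prod_kw_{k,i_k}+d^{-1}\sum_kT(S_k(\omega))$.
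\State Put $Z_\omega=K_\omega+\zeta^{-1}\one\{\omega\in\Omega_2\}g_{H_\omega}(y_\omega)$.
\For{$k=1,\dots,m$}
\State Sort $[d]$ by decreasing $\Fn{H_{k,i}}$. For $j\ge0$, let $I_j$ hold the positions in $[2^j,2^{j+1})$.
\State If $2^j<L^{2m+5}$, let $P_{k,j}$ be the identity on $\mathbb R^{I_j}$.
\State Otherwise let $P_{k,j}$ project onto the eigenvectors of the $2r\wedge|I_j|$ largest eigenvalues of the $I_j\times I_j$ block of $\off(Z_{(k)}Z_{(k)}^T)$.
\State Set $P_k=\bigoplus_jP_{k,j}$.
\EndFor
\State Put $Z'_\omega=K_\omega+\zeta^{-1}\one\{\omega\in\Omega_3\}(y_\omega-\E E)$.
\State Replace $\hat\Theta$ by $\HOSVD_r(\hat\Theta+Z'\times\bm P)$ and $\rho$ by $\rho/2$.
\EndWhile
\Statex \textbf{Output:} $\hat\Theta^{\rm edge}=\clip(\hat\Theta)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Computational upper bound]\label{thm:upper}
Let the noise have type $(\alpha,\beta)$ with $\beta\le2$. Suppose that $\|\Theta\|_\infty\le1$ and that $\Theta$ is within Frobenius distance $1$ of a tensor of rank at most $r$, where $1\le r\le d$. Algorithm~\ref{alg} runs in polynomial time, and
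\[
\E\Fn{\hat\Theta^{\rm edge}-\Theta}^2\le C(r\log d)^{2(m+3)^2}\max\{d,\ d^{m-m/\alpha}\}.
\]
With $r$ from Proposition~\ref{prop:rank}, this gives $\Risk(\hat\Theta^{\rm edge})=\tilde O(d\vee d^{m-m/\alpha})$.
\end{thm}

For uniform noise and $m\ge3$, the conclusion of Theorem~4 of \citet{LW23} is therefore false. Comparing Theorems~\ref{thm:hpc}--\ref{thm:upper} with Proposition~\ref{prop:stat} gives the following classification.

\begin{cor}[When the gap is absent]\label{cor}
Let the noise have type $(\alpha,\beta)$, and let $m\ge3$.
\begin{enumerate}
\item[(i)] If $\alpha\le m/(m-1)$ and $\beta\le2$, a polynomial-time estimator is minimax optimal up to logarithms.
\item[(ii)] If $\alpha>m/(m-1)$, then for some $c>0$ every estimator of coordinate degree at most $d^c$ has risk at least $d^{1+c}$.
\item[(iii)] If $\beta>2m/(m-2)$ and Conjecture~\ref{conj} holds, then for some $c>0$ every polynomial-time estimator eventually has risk at least $d^{1+c}$.
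\end{enumerate}
Types with $\alpha=1$ and $\beta\le2$ fall under (i) for every $m$. All other types fall under (ii) or (iii) for all large $m$.
\end{cor}

\begin{rmk}[Local information does not determine the rate]
For both uniform and half-normal noise, the squared Hellinger distance between $p$ and its shift by a small $t$ has order $|t|$. The two laws give the same rate for a location parameter. Under HPC, their polynomial-time exponents over $\tP$ are $1$ and $m/2$. A raised block pushes uniform observations out of the support and so reveals its position. Under half-normal noise it can stay hidden.
\end{rmk}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{prop:rank}--\ref{prop:stat}}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We recall the argument. Cut $[-1,1]^{s_k}$ into boundedly many cubes of half-side at most $1/(2Ms_k)$. On each cube, expand $f$ in its $k$th argument to degree $n-1$. The remainder is at most $2^{-n}$. Thus $\Theta_{(k)}$ is entrywise within $2^{-n}$ of a matrix of rank at most $Cn^{s_k}$. Take $n=\lceil\log_2(\sqrt m\,d^{m/2})\rceil$ and apply \eqref{eq:tele}.
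\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Let $Q_k$ project onto the left singular vectors of $R_{(k)}$ with singular value above $\delta$, and put $R'=R\times\bm Q$. The squared singular values beyond the first $2r$ sum to at most $\Fn{R-\Delta}^2$. Hence $\Fn{(I-Q_k)R_{(k)}}^2\le2r\delta^2+\Fn{R-\Delta}^2$, and \eqref{eq:tele} gives the first claim. Since $\delta^2Q_k\preceq R_{(k)}R_{(k)}^T$, we have $\|Q_ke_i\|_2\le\Fn{R_{k,i}}/\delta$. The second claim is the Cauchy--Schwarz inequality for $R'_\omega=\langle R,Q_1e_{i_1}\otimes\cdots\otimes Q_me_{i_m}\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Fix $0<t\le(1\wedge M)^m$ with $\int p(y)\wedge p(y-t)\,dy\ge1/2$. Take $\Theta=t\,u\otimes e_1\otimes\cdots\otimes e_1$ with $u$ uniform on $\{0,1\}^d$. This gives $d$ independent two-point problems, each with Bayes risk at least $t^2/8$.

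For the upper bound, center the noise and take $r$ from Proposition~\ref{prop:rank}. Let $\hat\Theta$ minimize $\Fn{Y-A}$ over the net $\mathcal N$ of Lemma~\ref{lem:net}. Some $A_0\in\mathcal N$ has $\Fn{A_0-\Theta}\le2$. Comparing $\hat\Theta$ with $A_0$ gives
\[
\Fn{\hat\Theta-\Theta}^2\le4+2G\big(\Fn{\hat\Theta-\Theta}+2\big),\qquad G=\max_{A\in\mathcal N\setminus\{A_0\}}\frac{|\langle\mathcal E,A-A_0\rangle|}{\Fn{A-A_0}}.
\]
The sub-Gaussian maximal inequality $\E G^2\le C\log|\mathcal N|$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hpc}}

\begin{proof}
Let $t=d^{-m/(2\beta)}$, $\Gamma=\Gamma(t)$ and $u(y)=\min\{p(y-t),2p(y)\}$, so that $\int u=1-\Gamma$. The densities
\[
p_0=\frac{2p-u}{1+\Gamma},\qquad p_1=u+\Gamma p_0
\]
satisfy $p_0+p_1=2p$, and $p_1$ is within total variation distance $\Gamma$ of $p(\cdot-t)$. To sample $p_0$, draw $y\sim p$ repeatedly and accept with probability $1-u(y)/(2p(y))$. Each trial succeeds with probability at least $1/2$, so stopping after $d$ trials has negligible effect. To sample $p_1$, draw $y\sim p(\cdot-t)$, keep it with probability $u(y)/p(y-t)$, and otherwise sample $p_0$.

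Fix $0<\delta<\min\{\epsilon/m,1/2\}$. Take an HPC instance with $n=md$ and $\tau=\lfloor d^{1/2-\delta}\rfloor$, and split the vertices into $m$ parts of size $d$. Each $\omega$ names a hyperedge with one vertex in each part. Draw $Y_\omega$ from $p_1$ if this hyperedge is present and from $p_0$ otherwise.

Under the null, $Y$ follows our model with $\Theta=0$. Under the alternative, let $S_k$ be the set of clique vertices in part $k$. Given these sets, the law of $Y$ is within $\tau^m\Gamma=O(d^{-m\delta})$ in total variation of our model with $\Theta=t\one_{S_1}\otimes\cdots\otimes\one_{S_m}$. This signal lies in $\tP$ by Example~\ref{ex:block}. With probability tending to one, all $|S_k|\ge\tau/(2m)$, and then
\[
\Fn\Theta^2\ge\sigma^2:=t^2(\tau/2m)^m\asymp d^{m/2-m/\beta-m\delta}.
\]
Suppose $\Risk(\hat\Theta)=O(d^{m/2-m/\beta-\epsilon})$ along a subsequence. This is $o(\sigma^2)$. By Markov's inequality, the test $\one\{\Fn{\hat\Theta}>\sigma/2\}$ has vanishing errors along that subsequence, contrary to Conjecture~\ref{conj}.

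It remains to check \eqref{eq:Gamma}. For \eqref{eq:type} and small $t$ we have $p(y-t)\le2p(y)$ whenever $y\le\ell-Ct$, because $x^{\alpha-1}$ is nondecreasing. So $\Gamma(t)\le\Prob(E+t>\ell-Ct)=O(t^\beta)$. For the half-normal law, $p(y-t)\le2p(y)$ whenever $y\le(\log2)/t$, and the remaining tail decays faster than any power of $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lcdf}}

\begin{proof}
Use Example~\ref{ex:phase} with independent uniform $a_i^{(k)}\in[-1,1]$ and
\[
t=c_1\big(d^{m/2}D^{m+2}\log d\big)^{-1/\alpha'},
\]
where $c_1$ is a small constant. Let $x=\Theta_{(1,\dots,1)}/t$, so that $\E x=0$ and $\E x^2=1/2$. We show that $\E(\hat x-x)^2\ge1/4$ for every $\hat x$ of coordinate degree at most $D$. By symmetry among the entries, the Bayes risk is then at least $d^mt^2/4$, as claimed.

\paragraph*{Step 1: artificial erasures}
Let $\underline p(y)$ and $\overline p(y)$ be the infimum and supremum of $p(y-\theta)$ over $|\theta|\le t$. Put $b=1-\underline p/\overline p\in[0,1]$, with $b=1$ where $\overline p=0$. Let $u$ be the distance from $E$ to $\{0,\ell\}$. Its density is at most $Cu^{\alpha-1}$. If $u\ge3t$, then $\log p$ is $(C/u)$-Lipschitz on $[E-2t,E+2t]$, so $b(\theta+E)\le Ct/u$ for $|\theta|\le t$. Consequently,
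\[
\varepsilon:=\sup_{|\theta|\le t}\E\, b(\theta+E)^2\le C\int_0^\ell\Big(1\wedge\frac{t^2}{u^2}\Big)u^{\alpha-1}du\le Ct^{\alpha'}\log(1/t).
\]
We choose $c_1$ so small that
\begin{equation}\label{eq:small}
4096\,D^{m+2}d^{m/2}\varepsilon\le1/2 .
\end{equation}
Then $\int\underline p\ge1-\E b(E)\ge1/2$. The density $\nu=\underline p/\int\underline p$ is thus at most $2\underline p$, and
\[
p(y-\theta)=\tfrac14\nu(y)+\tfrac34q_\theta(y)
\]
defines a density $q_\theta\le\frac43p(\cdot-\theta)$ for each $|\theta|\le t$. Put $\overline q=\frac43(\overline p-\nu/4)\ge\frac23\overline p$. Since $0\le\overline q-q_\theta\le\frac43(\overline p-\underline p)$, we can write
\begin{equation}\label{eq:lik}
q_\theta(y)=\overline q(y)\big(1-v(\theta,y)\big),\qquad0\le v(\theta,y)\le2b(y).
\end{equation}

Given $\Theta$, draw independent $V_\omega\sim q_{\Theta_\omega}$. Independently draw $J_\omega\sim\mathrm{Bernoulli}(3/4)$ and $N_\omega\sim\nu$. Setting $Y_\omega=J_\omega V_\omega+(1-J_\omega)N_\omega$ gives the correct law. By Jensen's inequality, averaging $\hat x$ over $N$ does not increase its error. An averaged summand depends only on which of its at most $D$ entries have $J_\omega=1$, and on the values $V_\omega$ there. Expanding the factors $1-J_\omega$, we can therefore write the average as
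\[
\tilde x=\sum_{|S|\le D}J^Sf_S(V_S),\qquad J^S=\prod_{\omega\in S}J_\omega,
\]
with bounded functions $f_S$.

\paragraph*{Step 2: a dual certificate}
For sets $A,S$ of entries, define
\[
\mu_S=\E[x\mid V_S],\qquad\kappa_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\mu_S,\qquad W=\sum_{|A|\le D}\kappa_A\prod_{\omega\in A}(4J_\omega-3).
\]
M\"obius inversion gives $\sum_{A\subseteq S}\kappa_A=\mu_S$. The variables $4J_\omega-3$ are independent of each other and of $(x,V)$. Each has mean zero and second moment $3$, and equals $1$ when $J_\omega=1$. For $|S|\le D$ it follows that
\[
\E[WJ^Sf_S]=(3/4)^{|S|}\,\E\Big[f_S\sum_{A\subseteq S}\kappa_A\Big]=(3/4)^{|S|}\,\E[xf_S]=\E[xJ^Sf_S].
\]
Thus $\E[x\tilde x]=\E[W\tilde x]$, and completing the square gives
\begin{equation}\label{eq:dual}
\E(\tilde x-x)^2\ge\frac12-\E W^2=\frac12-\sum_{|A|\le D}3^{|A|}\E\kappa_A^2 .
\end{equation}

\paragraph*{Step 3: the size of $\kappa_A$}
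Let $|A|=n\ge1$, fix the values $V_A$, and write $b_\omega=b(V_\omega)$. Let $A_0=\{\omega\in A:b_\omega\le1/(16n)\}$. Fix $S\subseteq A\setminus A_0$, and let $\langle\cdot\rangle$ denote integration over the latent variables under their posterior given $V_S$. With $v_\omega=v(\Theta_\omega,V_\omega)$, consider
\[
\Phi(z)=\frac{\big\langle x\prod_{\omega\in A_0}(1-z_\omega v_\omega)\big\rangle}{\big\langle\prod_{\omega\in A_0}(1-z_\omega v_\omega)\big\rangle},\qquad z\in\mathbb C^{A_0}.
\]
By \eqref{eq:lik} and Bayes' formula, $\Phi(\one_{S'})=\mu_{S\cup S'}$ for $S'\subseteq A_0$. On the polydisc $|z_\omega|\le1/(8nb_\omega)$, the product is within $e^{1/4}-1<1/3$ of $1$. So $\Phi$ is holomorphic there and $|\Phi|\le2$.

The alternating sum of $\Phi$ over $\{0,1\}^{A_0}$ is the sum of the Taylor coefficients in which every variable has positive degree. By Cauchy's estimate its modulus is at most
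\[
2\prod_{\omega\in A_0}\sum_{j\ge1}(8nb_\omega)^j\le2\prod_{\omega\in A_0}16nb_\omega .
\]
Summing over $S$ costs a factor $2\le32nb_\omega$ for each $\omega\in A\setminus A_0$. Hence $|\kappa_A|\le2\prod_{\omega\in A}32nb_\omega$. The $V_\omega$ are independent given $\Theta$, so
\begin{equation}\label{eq:kappa}
3^n\E\kappa_A^2\le4\cdot3^n(32n)^{2n}(4\varepsilon/3)^n=4(4096\,n^2\varepsilon)^n .
\end{equation}

\paragraph*{Step 4: most $\kappa_A$ vanish}
Fix a mode $k$. If no entry of $A$ has $i_k=1$, averaging over $a_1^{(k)}$ gives $\mu_S=0$ for all $S\subseteq A$, so $\kappa_A=0$. Suppose next that some $i\ne1$ is the $k$th index of exactly one $\omega\in A$. The phase of $\omega$ is then uniform modulo $2\pi$, given all latent variables other than $a_i^{(k)}$. So $V_\omega$ is independent of $(x,V_{A\setminus\{\omega\}})$, and the terms of $\kappa_A$ cancel in pairs.

Thus a set of size $n$ with $\kappa_A\ne0$ uses at most $(n-1)/2$ indices other than $1$ in each mode. There are at most $(d^{(n-1)/2}n^n)^m$ such sets. By \eqref{eq:small} and \eqref{eq:kappa},
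\[
\E W^2\le4d^{-m/2}\sum_{n=1}^D\big(4096\,D^{m+2}d^{m/2}\varepsilon\big)^n\le4d^{-m/2}.
\]
Inserting this in \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:edge} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The function $\varphi$ is bounded on $[-2,\ell+2]$ because $\alpha,\beta\le2$. For $0<\theta\le2$,
\[
(\theta/2)^{2-\beta}\,\Prob(\ell-E<\theta/2)\le\E\varphi(\theta+E)/C_0\le\theta^{2-\beta}\,\Prob(\ell-E<\theta),
\]
and both sides have order $\theta^2$. Negative $\theta$ is treated in the same way at the left edge, and $\varphi(E)=0$. This proves (i).

For $h>h_0$, the statistic $g_h(y)$ is unbiased and bounded, which gives (ii) and (iii). Let $h\le h_0$. Then $p(h)\asymp h^{\alpha-1}$, so $|g_h|\le Ch^{1-\alpha}$. Since $p(x)\le Cx^{\alpha-1}$ for $x>0$ and $0\le\alpha-1\le1$,
\[
F(h)+\Prob(|\theta+E|\le h)\le Ch(h+|\theta|)^{\alpha-1}\le Ch^\alpha(1+|\theta|/h).
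\]
Hence $\E|g_h(y)|\le C(h+|\theta|)$. This proves (iii), and also (ii) when $|\theta|>h/2$. If $|\theta|\le h/2$, then
\[
\E g_h(y)=\frac{F(h)-F(h-\theta)}{p(h)}=\theta+O(\theta^2/h),
\]
because $p$ is $Ch^{\alpha-2}$-Lipschitz on $[h/2,3h/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $m\log d$ rounds, and each takes polynomial time. Let $X$ have rank at most $r$ and $\Fn{X-\Theta}\le1$. Put $\eta=1/\log d$. We show that, outside an event of total probability at most $d^{-m}$, every round preserves the invariant
\begin{equation}\label{eq:inv}
\hat\Theta\text{ has rank at most }r,\qquad\Fn{\hat\Theta-\Theta}\le\rho .
\end{equation}
It holds initially. Clipping never increases the error, and it bounds the squared error by $4d^m$. The expected squared error is therefore at most $\rho_*^2+4$, as required.

\paragraph*{Step 0: the residual on unused entries}
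Consider a round in which \eqref{eq:inv} holds. Put $\theta=\Theta-\clip(\hat\Theta)$ and $\Delta=X-\hat\Theta$. Then $\|\theta\|_\infty\le2$, and $\Delta$ has rank at most $2r$. For $a=1,2,3$, let $U_a$ be the set of entries unused just before $\Omega_a$ is drawn. Define
\[
R^{(a)}=K+\theta\one_{U_a},\qquad R=R^{(1)}.
\]
The numbers $K_\omega$ and $\theta_\omega$ never have opposite signs, and $K+\theta=\Theta-\hat\Theta$. Therefore
\begin{equation}\label{eq:sign}
|R_\omega|=|K_\omega|+|\theta_\omega|\one\{\omega\in U_1\},\qquad\Fn R\le\rho .
\end{equation}

The union $\Omega$ of all batches of all rounds contains each entry independently, with probability at most $3m\eta^2$. Let $\mathcal G$ be the event of Lemma~\ref{lem:net} for this set. Since $(r^m+rd)\log d\le\eta^2\rho^2$, on $\mathcal G$ we have
\begin{equation}\label{eq:close}
\Fn{R^{(a)}-\Delta}\le1+\Fn{\theta\one_\Omega}\le C\eta\rho,\qquad a=1,2,3 .
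\end{equation}

When we analyze a batch, we condition on the earlier batches and on the observations in them. Everything computed so far is then fixed, and the noise at unused entries is still i.i.d.\ with density $p$. We never condition on $\mathcal G$. It enters only through the deterministic use of \eqref{eq:close}.

\paragraph*{Step 1: the resolutions}
Put $\lambda=\log^5d$, so that $d\lambda\le\rho^2$. Let $S$ be a slice, a fiber or all of $[d]^m$. By Lemma~\ref{lem:edge}(i), the sum $\zeta^{-1}\sum_{\omega\in S}\one\{\omega\in\Omega_1\}\varphi(y_\omega)$ has independent terms in $[0,C\log^3d]$. Its mean lies between $\Fn{\theta_{S\cap U_1}}^2$ and $C\Fn{\theta_{S\cap U_1}}^2$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-d^{-5m}$,
\begin{equation}\label{eq:energy}
\Fn{R_S}^2\le T(S)+\lambda\ \text{ for all slices and fibers }S,\qquad T([d]^m)\le C\rho^2 .
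\end{equation}
Assume this event. Then $\Fn{R_{k,i}}^2\le\rho^2w_{k,i}$ and $1\le\sum_iw_{k,i}\le C$. The definition of $H$ gives
\begin{equation}\label{eq:H}
H_\omega\ge\rho d^{-m/2},\qquad\Fn H\le CL^{m+1}\rho,\qquad\Fn{R_{k,i}}\le\Fn{H_{k,i}},\qquad\Fn{R_{S_k(\omega)}}^2\le dH_\omega^2+\lambda .
\end{equation}

\paragraph*{Step 2: the bias of $Z$}
Let $\mu$ be the conditional mean of $Z$. Lemma~\ref{lem:edge}(ii) and \eqref{eq:sign} give
\begin{equation}\label{eq:mu}
|\mu_\omega-R^{(2)}_\omega|\le C\min\{|R_\omega|,R_\omega^2/H_\omega\},\qquad|\mu_\omega|\le C|R_\omega| .
\end{equation}
Apply Proposition~\ref{prop:env} with $\delta=\rho/L$. On $\mathcal G$ we obtain $R'$ with
\[
\Fn{R-R'}\le C\eta\rho,\qquad|R'_\omega|\le\rho L^m\prod_kw_{k,i_k}^{1/2}\le\eta H_\omega .
\]
If $|R_\omega|\le2|R'_\omega|$, the minimum in \eqref{eq:mu} is at most $2\eta|R_\omega|$. Otherwise it is at most $|R_\omega|\le2|R_\omega-R'_\omega|$. Summing squares and using \eqref{eq:close}, we get
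\begin{equation}\label{eq:bias}
\Fn{\mu-\Delta}\le C\eta\rho\qquad\text{on }\mathcal G .
\end{equation}

\paragraph*{Step 3: the fluctuation of $Z$}
Put $B=(\rho d^{-m/2})^{1-\alpha}\ge1$. The stopping rule ensures that
\begin{equation}\label{eq:B}
B/\rho=\big(d^{(m-m/\alpha)/2}/\rho\big)^\alpha\le L^{-(m+3)^2}.
\end{equation}
The entries of $Z$ are conditionally independent. By Lemma~\ref{lem:edge}(iii) and \eqref{eq:H}, $|Z_\omega-\mu_\omega|\le CB/\zeta$, and the variances $\Sigma_\omega$ satisfy
\begin{equation}\label{eq:var}
\Sigma_\omega\le C\zeta^{-1}\min\{1,BH_\omega\}\big(1+|R_\omega|/H_\omega\big).
\end{equation}

Fix a mode $k$ and a group $I_j$. Sorting gives $\Fn{H_{k,i}}^2\le2^{-j}\Fn H^2$ for $i\in I_j$, and $|I_j|\le2^j$. By \eqref{eq:H} and \eqref{eq:var}, $\Fn{\Sigma_{k,i}}\le C\zeta^{-1}B\Fn{H_{k,i}}$. The Cauchy--Schwarz inequality then yields
\[
\max_{i\in I_j}\Big(\sum_{i'\in I_j}\langle\Sigma_{k,i},\Sigma_{k,i'}\rangle\Big)^{1/2}\le C\zeta^{-1}B\Fn H\le CL^{m+4}B\rho .
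\]
Next let $S$ be a fiber. If $\Fn{R_S}^2\ge2\lambda$, then $H_\omega\ge\Fn{R_S}/\sqrt{2d}$ on $S$ by \eqref{eq:H}. In that case $\sum_{\omega\in S}|R_\omega|/H_\omega\le\sqrt2\,d$, and $\Sigma(S)\le Cd/\zeta$. Otherwise \eqref{eq:var} gives
\[
\Sigma(S)\le C\zeta^{-1}\Big(d+B\sum_{\omega\in S}|R_\omega|\Big)\le C\zeta^{-1}\big(d+B\sqrt{2d\lambda}\big)\le C\zeta^{-1}(d+B\rho).
\]
So Lemma~\ref{lem:gram} applies to the rows $I_j$ of $Z_{(k)}$ with
\[
v=C\big(L^{m+4}B\rho+L^3d+L^6B^2\big)\le CL^{-10}\rho^2 .
\]
The last inequality uses \eqref{eq:B}, $\rho\ge\rho_*$ and $(m+3)^2\ge m+14$.

Write $Z_j,\mu_j,\Delta_j$ for the rows $I_j$ of the mode-$k$ unfoldings, and suppose $2^j\ge L^{2m+5}$. By \eqref{eq:H} and \eqref{eq:mu}, each diagonal entry of $\mu_j\mu_j^T$ is at most $C2^{-j}\Fn H^2\le CL^{-3}\rho^2$. Also $\Fn{\mu_j}\le C\rho$. Hence, with probability at least $1-d^{-5m}$, for all such $k$ and $j$,
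\begin{equation}\label{eq:gram}
\Sn{\off(Z_jZ_j^T)-\mu_j\mu_j^T}\le CL^{-3}\rho^2 .
\end{equation}

\paragraph*{Step 4: the subspaces}
For these groups, $P_{k,j}$ maximizes $\operatorname{tr}(P\off(Z_jZ_j^T))$ among projectors of its rank. Compare it with a projector of the same rank whose range contains the columns of $\Delta_j$. By \eqref{eq:gram},
\[
\Fn{(I-P_{k,j})\mu_j}^2\le\Fn{\mu_j-\Delta_j}^2+CrL^{-3}\rho^2 .
\]
For the other groups the left side is zero. Sum over the $O(\log d)$ groups, and use \eqref{eq:bias} and \eqref{eq:tele}. On $\mathcal G$ this gives
\begin{equation}\label{eq:proj}
\Fn{\Delta-\Delta\times\bm P}\le C\eta\rho .
\end{equation}

\paragraph*{Step 5: the update}
Each $P_k$ has rank at most $CL^{2m+5}$. Conditionally, $Z'-R^{(3)}$ has independent centered entries bounded by $C/\zeta$. Apply Hoeffding's inequality to its coefficients in an orthonormal basis of the range of $A\mapsto A\times\bm P$. With probability at least $1-d^{-5m}$,
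\[
\Fn{(Z'-R^{(3)})\times\bm P}^2\le CL^{m(2m+5)}\zeta^{-2}\log d\le C\eta^2\rho^2 .
\]
Together with \eqref{eq:close} and \eqref{eq:proj}, this shows that $\Fn{\hat\Theta+Z'\times\bm P-X}\le C\eta\rho$ on $\mathcal G$. After the rank truncation, the distance to $\Theta$ is at most $(1+\sqrt m)C\eta\rho+1\le\rho/2$. This restores \eqref{eq:inv}. The total failure probability is at most $(1+3m\log d)d^{-5m}\le d^{-m}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Across the noise laws studied here the minimax exponent is constant, while the computational exponent depends on both edges of the density. We close with the limits of these results.

{\bf The remaining edge exponents.} Our upper and lower exponents agree when $\beta\le2$. When $\alpha\ge2$, our lower exponent agrees with the upper bound of \citet{LW23}. For $\alpha<2<\beta$ and a fixed order $m\ge3$, we do not determine the exponent.

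{\bf The meaning of the lower bounds.} Theorem~\ref{thm:hpc} is conditional. Theorem~\ref{thm:lcdf} is unconditional, but it covers a restricted class of estimators, and we do not claim that Algorithm~\ref{alg} belongs to that class. Such bounds are evidence about polynomial time, and their predictions have exceptions \citep{BHJK25}. We chose continuous phases to avoid an obvious exception. For a rank-one sign tensor, an observation outside the noise support would reveal an exact parity, which Gaussian elimination could exploit.

{\bf Worst-case risk and known noise.} Corollary~\ref{cor}(i) concerns the worst case over $\tP$. A smaller class that excludes signals on one fiber may have a lower minimax risk and a gap of its own. Our algorithm also uses the exact endpoints of the noise, and its logarithmic factors are large. Adaptation to an unknown noise law is left open.

\begin{thebibliography}{99}
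\small
\bibitem[Brennan et~al.(2019)]{BBH19} M.~Brennan, G.~Bresler and W.~Huleihel. Universality of computational lower bounds for submatrix detection. \emph{COLT}, 2019.
\bibitem[Buhai et~al.(2025)]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[Cai et~al.(2021)]{CLCPC21} C.~Cai, G.~Li, Y.~Chi, H.~V.~Poor and Y.~Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Statist.} 49, 2021.
\bibitem[Chen et~al.(2012)]{CGT12} R.~Y.~Chen, A.~Gittens and J.~A.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1, 2012.
\bibitem[Chen et~al.(2015)]{CBSW15} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi and R.~Ward. Completing any low-rank matrix, provably. \emph{J. Mach. Learn. Res.} 16, 2015.
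\bibitem[De~Lathauwer et~al.(2000)]{DDV00} L.~De~Lathauwer, B.~De~Moor and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
\bibitem[Fu and Sohn(2026)]{FS26} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.
\bibitem[Hopkins(2018)]{H18} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem[Ibragimov and Has'minskii(1981)]{IH81} I.~A.~Ibragimov and R.~Z.~Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem[Jirak et~al.(2014)]{JMR14} M.~Jirak, A.~Meister and M.~Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42, 2014.
\bibitem[Kelner et~al.(2023)]{KLLST23} J.~Kelner, J.~Li, A.~Liu, A.~Sidford and K.~Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
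\bibitem[Kunisky(2024)]{K24} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
\bibitem[Kunisky et~al.(2024)]{KMW24} D.~Kunisky, C.~Moore and A.~S.~Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.
\bibitem[Lee and Wang(2023)]{LW23} C.~Lee and M.~Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.
\bibitem[Luo and Zhang(2022)]{LZ22} Y.~Luo and A.~R.~Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.} 50, 2022.
\bibitem[Montanari et~al.(2018)]{MRY18} A.~Montanari, F.~Ruan and J.~Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954, 2018.
\bibitem[Montanari and Sun(2018)]{MS18} A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71, 2018.
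\bibitem[Perry et~al.(2018)]{PWBM18} A.~Perry, A.~S.~Wein, A.~S.~Bandeira and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem[Richard and Montanari(2014)]{RM14} E.~Richard and A.~Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem[Schramm and Wein(2022)]{SW22} T.~Schramm and A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem[Sohn and Wein(2025)]{SW25} Y.~Sohn and A.~S.~Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
\bibitem[Zhang and Xia(2018)]{ZX18} A.~Zhang and D.~Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\end{thebibliography}

\appendix
\section{Technical lemmas}

Let $G$ be a sum of independent variables with values in $[0,b]$. Convexity gives $\E e^{\pm G/b}\le\exp((e^{\pm1}-1)\E G/b)$. Hence, for $x>0$,
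\begin{equation}\label{eq:chernoff}
\Prob(G>2\E G+bx)\le e^{-x},\qquad\Prob(G<\tfrac12\E G-bx)\le e^{-x}.
\end{equation}

\begin{lem}[Nets and sampled residuals]\label{lem:net}
Let $r\le d$, and let $\mathcal T$ be the set of tensors of rank at most $r$ and Frobenius norm at most $2d^{m/2}$. It has a $1$-net $\mathcal N$ with $\log|\mathcal N|\le C(r^m+rd)\log d$. Moreover, fix $\Theta$ with $\|\Theta\|_\infty\le1$, and let $\Omega$ contain each entry independently with probability at most $\zeta_0\le1$. With probability at least $1-d^{-5m}$, for all $A\in\mathcal T$,
\[
\Fn{(\Theta-\clip A)\one_\Omega}^2\le C\zeta_0\Fn{\Theta-A}^2+C(r^m+rd)\log d .
\]
\end{lem}

\begin{proof}
Write $A$ in Tucker form with orthonormal factors. Rounding the $r^m+mrd$ parameters to a grid of mesh $d^{-C}$ gives the net. For each net point, apply \eqref{eq:chernoff} with $b=4$ and $x=\log|\mathcal N|+5m\log d$. Passing from $A$ to a net point changes each of the two norms by at most $1$.
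\end{proof}

\begin{lem}[Gram matrices with deleted diagonal]\label{lem:gram}
Let $Z$ have at most $d$ rows, at most $d^{m-1}$ columns, and independent entries with means $\mu_{il}$ and variances $\Sigma_{il}$. Suppose that, for all $i$ and $l$,
\[
|Z_{il}-\mu_{il}|^2\le v,\qquad\sum_{i'}\Sigma_{i'l}\le v,\qquad\sum_{i',l'}\Sigma_{il'}\Sigma_{i'l'}\le v^2 .
\]
Then, with probability at least $1-d^{-10m}$,
\[
\Sn{\off(ZZ^T-\mu\mu^T)}\le C\log^2d\,\big(v+\sqrt v\,\Fn\mu\big).
\]
\end{lem}

\begin{proof}
We use Theorem~A.1 of \citet{CGT12}, combined with symmetrization. For independent centered symmetric matrices $A_l$ of size at most $d$, and $q\ge2\log d$, it states that
\begin{equation}\label{eq:ros}
\Big(\E\Big\|\sum_lA_l\Big\|_{\rm sp}^q\Big)^{1/q}\le C\sqrt q\,\Big\|\sum_l\E A_l^2\Big\|_{\rm sp}^{1/2}+Cq\Big(\E\max_l\Sn{A_l}^q\Big)^{1/q}.
\end{equation}
Take $q=10m\log d$. Let $\xi_l$ and $\mu_l$ be the columns of $Z-\mu$ and $\mu$. By \eqref{eq:chernoff}, $\Prob(\|\xi_l\|_2^2>2v+vx)\le e^{-x}$. Hence $(\E\max_l\|\xi_l\|_2^{2q})^{1/q}\le Cv\log d$.

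First let $A_l=\off(\xi_l\xi_l^T)$. Then $\E A_l=0$ and $\Sn{A_l}\le\|\xi_l\|_2^2$. The matrix $\sum_l\E A_l^2$ is diagonal, with entries $\sum_l\sum_{i'\ne i}\Sigma_{il}\Sigma_{i'l}\le v^2$. So the right side of \eqref{eq:ros} is at most $Cv\log^2d$.

Next let $A'_l=\mu_l\xi_l^T+\xi_l\mu_l^T$. Then $\Sn{A'_l}\le2\|\mu_l\|_2\|\xi_l\|_2$ and $\sum_l\E\Sn{A'_l}^2\le4v\Fn\mu^2$. Now the right side of \eqref{eq:ros} is at most $C\sqrt v\,\Fn\mu\log^{3/2}d$.

The matrix in the lemma equals $\sum_lA_l+\off(\sum_lA'_l)$, and $\off$ at most doubles the spectral norm. Markov's inequality for the $q$th moment completes the proof.
\end{proof}

\end{document}
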